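\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\logp}{\log_{+}}
\let\epsilon\varepsilon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Second-Order Optimal Regret for an Anytime UCB Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I give a horizon-free algorithm for finite-armed subgaussian bandits whose finite-time regret bound has the exact
Lai--Robbins constant, uniformly over the gaps and the number of arms. The bound improves on those of the anytime
Optimally Confident UCB algorithm and of the horizon-dependent ADA-UCB, and implies minimax optimality.
A lower bound shows that the coefficient of its second-order term is also optimal. For Gaussian bandits and bounds that are
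uniform in the gaps, not knowing the horizon costs $(2+o(1))\log\log(n)/\Delta$ for each arm with gap $\Delta$.
\end{abstract}

\section{Introduction}

This article sharpens the regret bound proven by \citet{Lat16} for the anytime Optimally Confident UCB algorithm
(OCUCB-$n$), and mostly keeps his notation. There are $K$ arms with unknown means $\mu_1\ge\dots\ge\mu_K$ and gaps
$\Delta_i=\mu_1-\mu_i$. The ordering is used only in the analysis. Each arm has an i.i.d.\ sequence of rewards with
$1$-subgaussian noise, and the sequences of different arms are independent. Write $I_t$ for the arm played in round $t$,
$T_i(t)$ for the number of plays of arm $i$ in the first $t$ rounds and $\hat\mu_{i,s}$ for the average of its first $s$ rewards.
The regret is $R_\mu(n)=\sum_i\Delta_i\E[T_i(n)]$.

The algorithm, which I call Harmonic UCB, has no parameters and starts by playing each arm once. In round $t>K$ abbreviate
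$T_j=T_j(t-1)$ and $\hat\mu_j=\hat\mu_{j,T_j}$. For a \emph{level} $m>\max_j\hat\mu_j$ let
\[
D_j(m)=m-\hat\mu_j\qquad\text{and}\qquad y_t(m)=t\Bigg(\sum_{j=1}^K\frac1{D_j(m)}\Bigg)^{-1}.
\]
The algorithm plays any arm that maximises
\begin{equation}\label{eq:index}
\gamma_i(t)=\sup\set{m>\max_j\hat\mu_j \;:\; m\le\hat\mu_i+\sqrt{\frac{2f\big(D_i(m)\,y_t(m)\big)}{T_i}}},
\end{equation}
where $\gamma_i(t)=-\infty$ if the set is empty and
\[
f(x)=g(x)+\tfrac12\log g(x)+2\log\log g(x),\qquad g(x)=4+\log(1+x).
\]
Let $\logp(x)=\max\{1,\log x\}$. For a suboptimal arm $i$ define (with $\Delta_i/0=\infty$)
\[
k_i=\sum_{j=1}^K\min\set{1,\frac{\Delta_i}{\Delta_j}},\qquad
\ell_i=\logp\left(\frac{n\Delta_i^2}{k_i}\right),\qquad
\kappa_i=\sum_{j=1}^K\min\set{\ell_i,\frac{\Delta_i}{\Delta_j}}.
\]
Here $k_i$ is Lattimore's effective number of arms $k_{i,1/2}$, and $k_i\le\kappa_i\le\ell_ik_i$. Finally let
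\[
\psi_i=2\logp\left(\frac{n\Delta_i^2}{\kappa_i}\right)+\log\ell_i .
\]

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that for all $K$, $\mu$, $n\ge K$ and $\epsilon\ge0$, Harmonic UCB satisfies
\begin{equation}\label{eq:main}
R_\mu(n)\le12n\epsilon+\sum_{i:\Delta_i>\epsilon}\left(\Delta_i+\frac{\psi_i+4\log\logp\ell_i+C}{\Delta_i}\right).
\end{equation}
Furthermore:
\begin{enumerate}
\item[(a)] $R_\mu(n)\le C\sqrt{Kn}+\sum_i\Delta_i$.
\item[(b)] $R_\mu(n)\le\sum_{i:\Delta_i>0}\big(2\log n-\log\log n+4\log\log\log n\big)/\Delta_i+O_\mu(1)$ as $n\to\infty$.
\item[(c)] $R_\mu(n)\le C\big(n\bar\Delta_r+\sum_{i>r:\Delta_i>0}(\Delta_i+\ell_i/\Delta_i)\big)$ for all $1\le r\le K$, where
$\bar\Delta_r=\frac1r\sum_{i\le r}\Delta_i$.
\end{enumerate}
\end{theorem}

For OCUCB-$n$ with parameter $\eta>1$, the best bound of \citet{Lat16} is
\[
C_\eta\sum_{i:\Delta_i>0}\left(\Delta_i+\frac1{\Delta_i}\log\max\set{\frac{n\Delta_i^2\log n}{k_i},\,\log n}\right),
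\]
with a separate asymptotic bound whose constant is $2\eta$. Theorem~\ref{thm:main} replaces both $C_\eta$ and $2\eta$ by the constant $2$
of \citet{LR85}. It also removes the factors of $\log n$ inside the logarithm, which cost $\sqrt{\log\log n}$ in the worst case.

The second-order term is sharp too. Theorem~\ref{thm:lower} in Appendix~\ref{app:lower} matches \eqref{eq:main} up to
$O(\log\log\log n)/\Delta_i$ per arm, in a local minimax sense, whenever every $n\Delta_i^2/k_i$ is at least a fixed power of $n$.
In particular, no anytime strategy satisfies \eqref{eq:main} with the term $\log\ell_i$ in $\psi_i$ replaced by $c\log\ell_i$ for some $c<1$.

The two closest later results both assume Gaussian noise and a known horizon. The ADA-UCB algorithm of \citet{Lat18}
is minimax optimal and asymptotically optimal, and has a bound of the form (c), with an unspecified leading constant. An anytime variant is
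suggested there, but I know of no published analysis of one. \citet{RZ24} prove the finite-time bound
$(2\log(n\Delta_i^2)-2\log\log(n\Delta_i^2)+O(1))/\Delta_i+\Delta_i$ per arm (for large $n\Delta_i^2$) for the index of \citet{Lai87}. This has the exact
constant, but not the division by $k_i$ that gives minimax optimality. For another index they obtain
$(2\log n-3\log\log n+O(1))/\Delta_i+\Delta_i$. Theorem~\ref{thm:lower} shows that no anytime strategy has either of these bounds,
and that the coefficient $-3$ is optimal when the horizon is known.

Among anytime algorithms, the version of MOSS by \citet{DP16} is minimax optimal but can be far worse than UCB on particular instances.
For bounded rewards, anytime KL-UCB-switch is minimax and asymptotically optimal with a remainder of order $(\log n)^{6/7}$ \citep{GHMS22},
and Tsallis-INF has a refined logarithmic bound with a suboptimal constant \citep{MS21}. IMED has a negative $\log\log n$ term for each fixed
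bounded instance \citep{HT15}, with a remainder that is not uniform in the gaps.

\paragraph{Intuition for the index.}
This paragraph is heuristic and is not used in the proofs. Suppose that arm $i$ really had mean $m=\mu_1+u$. Abandoning it would
cost about $tu$, while the regret that can be spent in that problem without touching the logarithmic terms is about
$\sum_j1/(m-\mu_j)$. The ratio of the two is estimated by $uy_t(m)$, and this sets the confidence with which the level $m$ must be rejected.
The hardest level to reject has $u\approx\Delta_i/\ell_i$, where $\sum_j1/(m-\mu_j)\approx\kappa_i/\Delta_i$.
The affordable error probability is then $\ell_i\kappa_i/(t\Delta_i^2)$. It must be shared among $\sqrt{\ell_i}$ distinguishable values
of the gap and, if the horizon is unknown, among $\ell_i$ dyadic time scales. The resulting confidence level is $\exp(-\psi_i/2)$.

\section{Concentration}\label{sec:conc}

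Let $S_s$ be a sum of $s$ i.i.d.\ $1$-subgaussian variables and $d_s=S_s/s$. When the results below are applied to arm $j$, it is always
with $d_s=\mu_j-\hat\mu_{j,s}$. Outside Appendix~\ref{app:lower}, the constants hidden by $O(\cdot)$ are universal.

I will often use that $f$ is increasing, that $5.3\le f\le2g$ and that $xf'(x)\le2$. It follows that $f(x)/x$ is decreasing, that
\begin{equation}\label{eq:lip}
f(bx)\le f(x)+2\log b\qquad\text{for }b\ge1,
\end{equation}
and that for $D'\ge D>0$ and $0\le y'\le y$,
\begin{equation}\label{eq:mono}
sD^2\ge2f(yD)\quad\Longrightarrow\quad sD'^2\ge2f(y'D').
\end{equation}
The first lemma is the maximal inequality for the supermartingale $\exp(2\beta S_s-2\beta^2s)$. Its second part is the case
$\alpha=xs_0/2$ and $\beta=x/2$.

\begin{lemma}\label{lem:line}
For all $\alpha,\beta,x,s_0>0$,
\[
\Prob\set{\exists s:S_s\ge\alpha+\beta s}\le e^{-2\alpha\beta}\qquad\text{and}\qquad
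\Prob\set{\exists s\ge s_0:d_s\ge x}\le e^{-s_0x^2/2}.
\]
\end{lemma}

The next lemma controls how long a good arm can be underestimated, and dictates the form of $f$.

\begin{lemma}\label{lem:Y}
For $u>0$ let $Y(u)$ be the supremum of all $y>0$ for which some $s$ satisfies
\[
d_s-u\ge u\qquad\text{and}\qquad s(d_s-u)^2\ge2f\big(y(d_s-u)\big),
\]
with $Y(u)=0$ if there is no such $y$. If $Y_1(u),\dots,Y_r(u)$ come from $r$ independent walks, possibly with different laws, then
$\E[\min_jY_j(u)]=O(1/(ur^2))$.
\end{lemma}

Call a walk \emph{$(u,z)$-reliable} if there is no $s$ with both $d_s\ge u$ and $2sd_s^2\ge f(2zd_s/u)$.

\begin{lemma}\label{lem:rel}
For all $u,z>0$ the walk is $(u,z)$-reliable with probability at least $1-24z^{-1/16}$. If $z\le1$, then this probability is at least
$c_0z^{1.9}$ for a universal $c_0>0$.
\end{lemma}

The last lemma is what allows plays to be counted without an error of order $\sqrt{\log n}$.

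\begin{lemma}\label{lem:occ}
For $\theta,b>0$, the expected number of $s\ge1$ with $s(\theta+d_s)^2\le b$ is at most $(b+12)/\theta^2$.
\end{lemma}

Lemmas~\ref{lem:Y}, \ref{lem:rel} and \ref{lem:occ} are proven in Appendices~\ref{app:Y}, \ref{app:rel} and \ref{app:occ}.

\section{Analysis of an Idealised Test}\label{sec:warm}

As a warm-up, consider a test that knows the gaps and the horizon. Fix a suboptimal arm $i$, drop the subscript from
$\Delta_i$, $k_i$, $\ell_i$ and $\kappa_i$, and let
\begin{equation}\label{eq:ideal}
u=\frac\Delta\ell,\qquad X=\frac{n\Delta^2}\kappa,\qquad a=f(9X).
\end{equation}
The number of sample sizes at which the test fails to separate arm $i$ from the level $\mu_1-u$ is
\[
V_i=\#\set{s\ge1:s(\mu_1-u-\hat\mu_{i,s})^2\le2a+16}.
\]

\begin{lemma}\label{lem:V}
If $\ell\ge20$, then $e^\ell/\ell\le X\le e^\ell$ and $\ell/2\le a\le2\ell$ and
$\Delta^2\E[V_i]\le\psi_i+4\log\log\ell+O(1)$.
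\end{lemma}

\begin{proof}
The bounds on $X$ follow from $k\le\kappa\le\ell k$. They give $\ell/2\le\log X\le g(9X)\le7+\log X\le7+\ell$, which implies the bounds on $a$ and
\[
2a\le2\log X+\log\ell+4\log\log\ell+O(1).
\]
Lemma~\ref{lem:occ} with $\theta=\Delta(1-1/\ell)$ gives $\Delta^2\E[V_i]\le(2a+28)(1+4/\ell)=2a+O(1)$.
\end{proof}

The next section shows that knowing neither the gaps nor the horizon costs Harmonic UCB only $O(1/\Delta_i)$ per arm relative to this test.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Three ideas are taken from \citet{Lat16}: bounding the last round in which all indices are small, using several
near-optimal arms to do so, and showing that well-behaved arms keep up with the arm being played.
The main difference is that \eqref{eq:index} can be evaluated at a hypothetical level $m$. This gives a lower bound on the confidence that does not
depend on how the algorithm has allocated its plays.

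\subsection*{Step 1: Setup and preliminary lemmas}

For $t>K$ let $m_t=\max_i\gamma_i(t)$. The set in \eqref{eq:index} is nonempty for an empirically best arm. It is bounded for every arm because
$y_t(m)\le tD_i(m)$. Hence $\max_j\hat\mu_j<m_t<\infty$, and by continuity
\begin{equation}\label{eq:reject}
T_jD_j(m)^2\ge2f\big(D_j(m)y_t(m)\big)\ge10\qquad\text{for all $j$ and all $m\ge m_t$}.
\end{equation}
The first inequality is an equality for $j=I_t$ and $m=m_t$. Since $f(x)/x$ decreases, for $i=I_t$ and $\beta,x>0$ we get
\begin{equation}\label{eq:count}
y_t(m_t)\le\beta D_i(m_t)\ \text{ and }\ D_i(m_t)\ge x\quad\Longrightarrow\quad T_i\le2f(\beta x^2)/x^2.
\end{equation}
For a suboptimal arm $j$ let $\zeta_j$ be the largest $s$ with $|\hat\mu_{j,s}-\mu_j|>\Delta_j/4$, or zero if there is none.
By Lemma~\ref{lem:line},
\begin{equation}\label{eq:zeta}
\E[\zeta_j]\le\sum_{s\ge1}2e^{-s\Delta_j^2/32}\le64/\Delta_j^2 .
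\end{equation}
Define
\[
h(u)=\sum_{j=1}^K\frac1{\Delta_j+u}.
\]
Then $uh(u)\ge1$ and $\kappa_i/2\le\Delta_ih(\Delta_i/\ell_i)\le\kappa_i$. The next two lemmas show that the algorithm does not demand
too much confidence.

\begin{lemma}\label{lem:chase}
If arm $j$ is $(u,z)$-reliable, $m\ge m_t$ and $y_t(m)\ge z/u$, then $D_j(m)\le2\big((m-\mu_1)_++\Delta_j+u\big)$.
\end{lemma}

\begin{proof}
Let $d=\mu_j-\hat\mu_j$, so that $D_j(m)=m-\mu_1+\Delta_j+d$. The claim is immediate if $2d<D_j(m)$. Otherwise
\eqref{eq:reject} and \eqref{eq:mono} give $T_j(2d)^2\ge2f(2zd/u)$, so reliability forces $d<u$ and the claim follows again.
\end{proof}

\begin{lemma}\label{lem:G}
Let $u>0$, $\ell\ge1$, $z=(96\ell)^{16}$ and $\bar y(t)=z/u+4t/h(u)$. There is an event $G$ with $\Prob(G^c)\le4/(\ell uh(u))$ on which
\[
y_t(m_t)\le\left(1+\frac{(m_t-\mu_1)_+}u\right)\bar y(t)\qquad\text{for all }t>K.
\]
\end{lemma}

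\begin{proof}
Let $W$ be the sum of $1/(\Delta_j+u)$ over the arms that are not $(u,z)$-reliable, and let $G=\{W\le h(u)/2\}$. By Lemma~\ref{lem:rel} the arms
are unreliable with probability at most $1/(4\ell)$, independently. So $\E[W]\le h(u)/4$ and $\operatorname{Var}(W)\le h(u)/(4\ell u)$,
and Chebyshev's inequality bounds $\Prob(G^c)$.

There is nothing more to prove if $y_t(m_t)<z/u$. Otherwise put $w=(m_t-\mu_1)_+$. By Lemma~\ref{lem:chase}, reliable arms have
$D_j(m_t)\le2(1+w/u)(\Delta_j+u)$. On $G$ this gives $\sum_j1/D_j(m_t)\ge h(u)/(4(1+w/u))$.
\end{proof}

\subsection*{Step 2: Regret decomposition}

Call a round $t\in(K,n]$ \emph{low} if $m_t<\mu_1-\Delta_{I_t}/2$. Let $N_i$ count the plays of arm $i$ in those rounds of $(K,n]$ that are not low. Then
\begin{equation}\label{eq:decomp}
\sum_{i:\Delta_i>12\epsilon}\Delta_iT_i(n)\le\sum_{i:\Delta_i>\epsilon}\Delta_i(1+N_i)+Q,
\qquad\text{where}\quad Q=\sum_{t\text{ low}:\ \Delta_{I_t}>12\epsilon}\Delta_{I_t}.
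\end{equation}

\subsection*{Step 3: Bounding the low rounds}

For $u>0$ let $\sigma_u$ be the supremum of the rounds $t>K$ with $m_t<\mu_1-u$, or zero if there are none. Let
$r_u=\#\{j:\Delta_j\le u/3\}\ge1$.

\begin{lemma}\label{lem:sigma}
$\E[\sigma_u]=O\big(h(u)/(ur_u^2)\big)$.
\end{lemma}

\begin{proof}
Suppose that $m_t<\mu_1-u$ and consider the level $m=\mu_1-2u/3$. Every arm has $D_j(m)>u/3$, because $\hat\mu_j<m_t$.
Take an arm with $\Delta_j>2u$. If $T_j\le\zeta_j$, then $1/D_j(m)\le\sqrt{\zeta_j}$ by \eqref{eq:reject}. If $T_j>\zeta_j$, then
$D_j(m)\ge\Delta_j-2u/3-\Delta_j/4\ge\Delta_j/3$. Therefore $y_t(m)\ge t/\hat H$, where
\[
\hat H=\sum_{j:\Delta_j\le2u}\frac3u+\sum_{j:\Delta_j>2u}\left(\frac3{\Delta_j}+\sqrt{\zeta_j}\right).
\]
By \eqref{eq:zeta}, $\E[\hat H]=O(h(u))$.

Now take an arm with $\Delta_j\le u/3$ and put $D=\mu_j-\hat\mu_j-u/3$. Then $D\ge D_j(m)>u/3$, and
\eqref{eq:reject} and \eqref{eq:mono} give $T_jD^2\ge2f(Dt/\hat H)$. This means that $Y_j(u/3)\ge t/\hat H$. We have shown that
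\[
\sigma_u\le\hat H\min_{j:\Delta_j\le u/3}Y_j(u/3).
\]
The two factors depend on the rewards of disjoint sets of arms, so Lemma~\ref{lem:Y} completes the proof.
\end{proof}

\begin{lemma}\label{lem:Q}
$\E[Q]=O(H_\epsilon)$, where $H_\epsilon=\sum_{j:\Delta_j>\epsilon}1/\Delta_j$.
\end{lemma}

\begin{proof}
Let $v_1<v_2<\cdots$ list those $v\in\{2^p:p\in\mathbb Z\}$ with $v>3\epsilon$ for which $(2v,4v]$ contains a gap.
These intervals cover all gaps larger than $12\epsilon$. A low round with $\Delta_{I_t}\in(2v,4v]$ has $t\le\sigma_v$, so
$Q\le\sum_q4v_q\sigma_{v_q}$. For $v>3\epsilon$ we have $h(v)\le r_v/v+H_\epsilon$. By Lemma~\ref{lem:sigma},
\[
\E[Q]=O(1)\sum_q\left(\frac1{v_q}+\frac{H_\epsilon}{r_{v_q}^2}\right).
\]
The intervals are disjoint and each contains a gap, so $\sum_q1/v_q\le4H_\epsilon$. Since $4v_{q-4}\le v_q/4$, we also have
$r_{v_q}\ge\max\{1,q-3\}$, and so $\sum_qr_{v_q}^{-2}=O(1)$.
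\end{proof}

\subsection*{Step 4: Bounding $N_i$}

\begin{lemma}\label{lem:N}
If $\Delta_i>0$, then $\Delta_i^2\E[N_i]\le\psi_i+4\log\logp\ell_i+O(1)$.
\end{lemma}

\begin{proof}
Use the notation of \eqref{eq:ideal}, and take $z$, $\bar y$ and $G$ from Lemma~\ref{lem:G} with the same $u$ and $\ell$.
Let $t_0=\ell h(u)/u$. Then
\begin{equation}\label{eq:ybar}
\Delta\bar y(n)\le z\ell+8X\le z\ell+8e^\ell\qquad\text{and}\qquad\Delta\bar y(t_0)=z\ell+4\ell^2.
\end{equation}
Different plays of arm $i$ have different values of $s=T_i(t-1)\ge1$, and at most $\zeta_i$ of them have $s\le\zeta_i$.
Consider a play counted by $N_i$ with $s>\zeta_i$. Write $D=D_i(m_t)$, $y=y_t(m_t)$ and $w=(m_t-\mu_1)_+$.
The round is not low, so $D\ge\Delta/4+w$.

\emph{Crude bounds.} Since $y\le nD$, \eqref{eq:count} gives $s\le32f(n\Delta^2)/\Delta^2$. Moreover
$n\Delta^2\le\kappa e^\ell\le2\ell e^\ell uh(u)$, so $f(n\Delta^2)=O(\ell uh(u))$ and
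\begin{equation}\label{eq:Gc}
\Prob(G^c)f(n\Delta^2)=O(1).
\end{equation}
On $G$ we have $y\le(1+w/u)\bar y(t)\le4\ell\bar y(t)D/\Delta$, and \eqref{eq:count} and \eqref{eq:ybar} give
\begin{equation}\label{eq:crude}
\Delta^2s\le32f\big(\ell\Delta\bar y(t)\big)=O(\ell).
\end{equation}
With \eqref{eq:zeta}, these bounds show that $\Delta^2\E[N_i]=O(\ell)$, which proves the lemma for bounded $\ell$.
As $z$ is polynomial in $\ell$, we may now assume that
\begin{equation}\label{eq:large-l}
\ell\ge20,\qquad z\ell\le e^\ell/\ell\le X\qquad\text{and}\qquad32f(z\ell^2+4\ell^3)<\ell/2.
\end{equation}

\emph{Comparison with the idealised test.} Let $D_0=\mu_1-u-\hat\mu_{i,s}$, which lies in $[\Delta/2,5\Delta/4]$. I claim that
$sD_0^2\le2a+16$ on the event $G\cap\{\sigma_u\le t_0\}$.

If $\Delta^2s<\ell/2$, then $sD_0^2\le\ell\le2a$ by Lemma~\ref{lem:V}. Suppose instead that $\Delta^2s\ge\ell/2$. Then $t>t_0$ by
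\eqref{eq:ybar}, \eqref{eq:crude} and \eqref{eq:large-l}. Hence $m_t=\mu_1-u+qu$ for some $q\ge0$.
Now $D=D_0+qu\le\frac54(1+q)\Delta$ and $\Delta y\le(1+q)\Delta\bar y(n)\le9(1+q)X$. By \eqref{eq:lip},
\[
sD^2=2f(Dy)\le2a+4\log(5/4)+8\log(1+q).
\]
On the other hand, $sD^2\ge sD_0^2+s\Delta qu\ge sD_0^2+q/2$. The claim follows because
$4\log(5/4)+8\log(1+q)-q/2\le16$ for all $q\ge0$.

So on this event the play is counted by $V_i$. In all cases, therefore,
\[
N_i\le\zeta_i+V_i+\mathbf 1\{\sigma_u>t_0\}\frac{O(\ell)}{\Delta^2}+\mathbf 1\{G^c\}\frac{32f(n\Delta^2)}{\Delta^2}.
\]
Lemma~\ref{lem:sigma} and Markov's inequality give $\Prob\{\sigma_u>t_0\}=O(1/\ell)$. Take expectations and apply \eqref{eq:zeta},
\eqref{eq:Gc} and Lemma~\ref{lem:V}.
\end{proof}

\subsection*{Step 5: Putting it together}

Lemmas~\ref{lem:Q} and \ref{lem:N} turn \eqref{eq:decomp} into
\begin{equation}\label{eq:big}
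\sum_{i:\Delta_i>12\epsilon}\Delta_i\E[T_i(n)]\le\sum_{i:\Delta_i>\epsilon}\left(\Delta_i+\frac{\psi_i+4\log\logp\ell_i+O(1)}{\Delta_i}\right).
\end{equation}
The other arms contribute at most $12n\epsilon$, which proves \eqref{eq:main}.

The numerator in \eqref{eq:big} is $O(\ell_i)$. Since $k_i\ge i$ and $\log x\le\sqrt x$, we have
$\ell_i/\Delta_i\le1/\Delta_i+\sqrt{n/i}$. Summing with $\epsilon=\sqrt{K/n}$ gives (a). For (b) take $\epsilon=0$ and note that
$\kappa_i\ge\ell_i=\log n+O_\mu(1)$. Part (c) needs another argument for arms with very small gaps, which is given in Appendix~\ref{app:avg}. \qed

\section{Discussion}

A single horizon-free index achieves the minimax rate, the instance-dependent rate of ADA-UCB and the exact first two terms of the
uniform finite-time regret. I close with one consequence and some limitations.

\paragraph{The price of the horizon.}
For fixed $K$ and Gaussian noise, the best coefficient of $\log\log(n)/\Delta_i$ in a bound that is uniform in the gaps is $-3$ when
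the horizon is known, by \citet{RZ24} and Theorem~\ref{thm:lower}. It is $-1$ when the horizon is unknown, by Theorems~\ref{thm:main} and \ref{thm:lower}.
With many arms the correction to $2\ell_i$ becomes positive. For example, with $\sqrt n$ suboptimal arms of gap $1$ we have
$\psi_i=2\ell_i+\log\ell_i+O(1)$. So no anytime strategy has regret at most $\sum_i((2\ell_i+O(1))/\Delta_i+O(\Delta_i))$ on all instances.

\paragraph{Computation and constants.}
The level $m_t$ is the largest fixed point of the increasing map obtained by maximising the right-hand side of the inequality in \eqref{eq:index} over $i$.
Iterating this map from above converges to $m_t$ at a cost of $O(K)$ per iteration. The analysis assumes exact computation.
The constant $C$ that it gives is large, and I make no claims about empirical performance.

\paragraph{Remaining gaps.}
The coefficient of the third-order term $\log\log\log(n)/\Delta_i$ is only located between $-3$ and $4$. The lower bound also does not cover
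instances in which some $n\Delta_i^2/k_i$ is smaller than every power of $n$.

\appendix

\section{Lower Bounds}\label{app:lower}

In this appendix the noise is standard Gaussian and mean vectors need not be ordered. Write $\Delta_i(\nu)$, $\ell_i(\nu,t)$ and so on for the
quantities belonging to mean vector $\nu$ and horizon $t$. Let $H(\nu)=\sum_{i:\Delta_i(\nu)>0}1/\Delta_i(\nu)$.
A strategy can be tuned to one gap and one horizon, so the theorem allows both to move a little.

\begin{theorem}\label{thm:lower}
For all $B\ge1$ and $\delta\in(0,1)$ there are constants $n_0$ and $C'$ such that the following holds for all $K$ and $n\ge n_0$, with $L=\log n$.
Let $\mu\in[0,1]^K$ have smallest nonzero gap $\Delta_{\min}$, and suppose that $n\Delta_i^2\ge n^\delta k_i$ for all its suboptimal arms.
Suppose that a strategy, which may depend on $n$, satisfies
\begin{equation}\label{eq:hyp}
R_\nu(n)\le\sum_{i:\Delta_i(\nu)>0}\frac{2\ell_i(\nu,n)+B\log L}{\Delta_i(\nu)}
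\end{equation}
for every $\nu$ whose nonzero gaps lie in $[\Delta_{\min}/L^2,4]$. Then for each integer $1\le J\le\delta L/2$ there exist $\nu$ with
$\Delta_i\le\Delta_i(\nu)\le2\Delta_i$ for all $i$, and $t\in\mathcal T=\{\lceil n/2^q\rceil:0\le q<J\}$, such that
\[
R_\nu(t)\ge\sum_{i:\Delta_i>0}\frac{\psi_i(\nu,t)-2\log(L/J)-3\log\log L-C'}{\Delta_i(\nu)}.
\]
\end{theorem}

Any strategy that satisfies \eqref{eq:main} satisfies \eqref{eq:hyp} for a suitable $B$. For an anytime strategy take $J=\lfloor\delta L/2\rfloor$, so that
$\log(L/J)$ is bounded. For a known horizon take $J=1$, so that $t=n$. If $\mu$ is fixed, then $\psi_i(\nu,t)=2\log t-\log\log t+O_\mu(1)$, and
the two choices give the coefficients $-1$ and $-3$. For fixed $\mu$ and large $n$, \eqref{eq:hyp} also follows from any uniform bound of
$(2\log n+O(\log\log n))/\Delta_i+O(\Delta_i)$ per arm.

The proof uses alternatives that are optimal by a margin of order $1/\log n$, as in the second-order bound of \citet{GMS19}, and a packing argument
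in the style of \citet{Ris84}. Steps 1 and 2 add that all horizons share one budget for abandoning the best arm.

\begin{proof}
Constants may depend on $B$ and $\delta$, and $n$ is large. By \eqref{eq:hyp}, $R_\nu(n)\le3LH(\nu)$ whenever \eqref{eq:hyp} applies.

If $\nu$ and $\nu'$ differ by $d$ in arm $j$ only, $\tau$ is a bounded stopping time and the event $A$ is determined at time $\tau$, then
\[
\tfrac12d^2\,\E_\nu[T_j(\tau)]\ge\Prob_\nu(A)\log(1/\Prob_{\nu'}(A))-\log2
\]
(\citealp[Lemma~1]{KCG16}; \citealp[Section~2]{GMS19}). Let $\nu^{j,u}$ be $\nu$ with arm $j$ raised to $\max_l\nu_l+u$.
If $\nu'=\nu^{j,u}$ with $0<u\le\Delta_j(\nu)/L$, and $\Prob_\nu(A)\ge1-4/L$, it follows that
\begin{equation}\label{eq:kl}
\Delta_j(\nu)^2\,\E_\nu[T_j(\tau)]\ge2(1-6/L)\log(1/\Prob_{\nu'}(A))-2.
\end{equation}

\emph{Step 1: exploration uses almost all of the permitted regret.} Let $\nu$ have its nonzero gaps in $[\Delta_{\min}/L,3]$.
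In this step $\Delta_j$, $k_j$ and $\ell_j$ refer to $\nu$ and $n$. Put $\mathcal R_\nu=\sum_j\Delta_jT_j(n)$. I claim that
\begin{equation}\label{eq:budget}
\E_\nu\big[(\mathcal R_\nu-2L^2H(\nu))_+\big]=O(H(\nu)\log L).
\end{equation}
For a suboptimal arm $j$ let $s_j=\lceil L^2/\Delta_j^2\rceil\le2L^2/\Delta_j^2$. The positive part in \eqref{eq:budget} is at most
$\mathcal R_\nu-\sum_{j:\Delta_j>0}\Delta_j\min\{T_j(n),s_j\}$. By \eqref{eq:hyp} it therefore suffices to show that
\begin{equation}\label{eq:trunc}
\Delta_j^2\,\E_\nu[\min\{T_j(n),s_j\}]\ge2\ell_j-O(\log L).
\end{equation}
We may assume that $\ell_j\ge3\log L$ and that the left side is at most $3L$, since otherwise \eqref{eq:trunc} is trivial.
Then $s_j\le n/2$, and $A=\{T_j(n)<s_j\}$ has $\Prob_\nu(A)\ge1-3/L$. Let $u=\Delta_j/L$ and $\nu'=\nu^{j,u}$. Then \eqref{eq:hyp} applies to $\nu'$,
and $H(\nu')\le Lk_j/\Delta_j$. On $A$ we have $\mathcal R_{\nu'}\ge un/2$, so
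\[
\Prob_{\nu'}(A)\le6LH(\nu')/(un)\le6L^3e^{-\ell_j}.
\]
Now \eqref{eq:trunc} follows from \eqref{eq:kl}, with $\tau$ the earlier of round $n$ and the round in which $T_j$ reaches $s_j$.

\emph{Step 2: the horizons share the remainder.} Let $M=\lfloor\sqrt{\delta L/\log L}/24\rfloor$. Draw $t$ uniformly from $\mathcal T$.
Independently, draw $\nu$ by keeping the optimal arms of $\mu$ and giving each suboptimal arm $j$ an independent gap that is uniform on
$\{\Delta_j(1+p/M):1\le p\le M\}$. I will prove the inequality of the theorem on average over $(\nu,t)$.

Fix a suboptimal arm $i$ and condition on the other coordinates of $\nu$. Let $\Delta=\Delta_i$ and $u=\Delta/L$, and let
$h=h(u)\le Lk_i/\Delta$, all computed for $\mu$. Let $\Prob_p$ and $\E_p$ correspond to arm $i$ having gap $\theta_p=\Delta(1+p/M)$.
The alternative $\nu'=\nu^{i,u}$ is the same for every $p$. Step 1 applies to it, and $H(\nu')\le h$.

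Every $t\in\mathcal T$ satisfies $t\ge n^{1-\delta/2}$, and hence $ut/h\ge n^{\delta/2}/L^2\ge8L^2$. On the event $A_t=\{T_i(t)\le t/2\}$ we therefore have
$\mathcal R_{\nu'}-2L^2H(\nu')\ge ut/4$. The sum of any subset of $\mathcal T$ is at most four times its largest element, so \eqref{eq:budget} gives
\begin{equation}\label{eq:share}
\sum_{t\in\mathcal T}t\,\Prob_{\nu'}(A_t)\le\frac{16}u\E_{\nu'}\big[(\mathcal R_{\nu'}-2L^2H(\nu'))_+\big]=O\left(\frac{h\log L}u\right).
\end{equation}
In particular $\Prob_{\nu'}(A_t)\le n^{-\delta/3}$.

\emph{Step 3: the values of the gap share it too.} Let $s=\lfloor\delta L/(36\Delta^2)\rfloor$, so that $\delta L/(72\Delta^2)\le s\le t/2$. Define
\[
A_{t,p}=\set{s\le T_i(t)\le t/2\ \text{ and }\ \big|\hat\mu_{i,s}-(\textstyle\max_l\mu_l-\theta_p)\big|<\Delta/(2M)}.
\]
For fixed $t$ these are disjoint subsets of $A_t$ that are determined at time $t$. There are three ways for $A_{t,p}$ to fail under $\Prob_p$.
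\begin{itemize}
\item The event $\{T_i(t)<s\}\subseteq A_t$ depends on the rewards of arm $i$ only through the first $s$. Their likelihood ratio has second moment
$e^{s(\theta_p+u)^2}\le n^{\delta/4}$ under $\nu'$. By Cauchy--Schwarz, $\Prob_p\{T_i(t)<s\}\le n^{-\delta/24}\le1/L$.
\item If $\Delta_j=\Delta_{\min}$, then $H(\mu)/\Delta\le k_j/\Delta_j^2\le n^{1-\delta}$. By Markov's inequality,
$\Prob_p\{T_i(t)>t/2\}\le6LH(\mu)/(\Delta t)\le1/L$.
\item The condition on $\hat\mu_{i,s}$ fails with probability at most $2e^{-s\Delta^2/(8M^2)}\le2/L$.
\end{itemize}
Thus $\Prob_p(A_{t,p})\ge1-4/L$. Put
\[
\Gamma_t=\log\frac{tJMu}{h\log L}\in[0,2L]\qquad\text{and}\qquad Z_{t,p}=e^{\Gamma_t}\Prob_{\nu'}(A_{t,p}).
\]
By disjointness and \eqref{eq:share}, the average of $Z_{t,p}$ over $(t,p)$ is $O(1)$. Since
$\log(1/\Prob_{\nu'}(A_{t,p}))\ge\Gamma_t-Z_{t,p}$, inequality \eqref{eq:kl} gives
\begin{align*}
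\theta_p^2\,\E_p[T_i(t)]&\ge2\Gamma_t-2Z_{t,p}-O(1)\\
&=2\log(t\Delta/h)+\log L-2\log(L/J)-3\log\log L-2Z_{t,p}-O(1).
\end{align*}
The gaps of $\nu$ are within a factor of two of those of $\mu$. Hence $\delta L/4\le\ell_i(\nu,t)\le2L$ and
$\kappa_i(\nu,t)\ge\delta\Delta h/4$, which gives $\psi_i(\nu,t)\le2\log(t\Delta/h)+\log L+O(1)$. Therefore
\[
\theta_p\E_p[T_i(t)]-\frac{\psi_i(\nu,t)-2\log(L/J)-3\log\log L-C'}{\theta_p}\ge\frac{C'-O(1)-2Z_{t,p}}{\theta_p}.
\]
Since $\theta_p\in[\Delta,2\Delta]$, the right side has nonnegative average when $C'$ is large enough. Average over the other coordinates of $\nu$
and sum over $i$.
\end{proof}

\section{Proof of Lemma \ref{lem:Y}}\label{app:Y}

I cover the curved boundary by straight lines, a standard device \citep[see][]{HRMS21}. I also use the inequality of \citet{Har60}: if each of countably many
events is decreasing in the same independent real variables, then the probability of their intersection is at least the product of their probabilities.

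Fix $z>0$. Define $x_0=1$, $f_k=f(zx_k)$ and $x_{k+1}=x_k(1+f_k^{-1/2})$, so that $x_k\to\infty$.
If $uY(u)>z$, then for some $s$ the number $D=d_s-u$ satisfies $D\ge u$ and $sD^2\ge2f(zD/u)$. Choose $k$ with $D/u\in[x_k,x_{k+1})$ and let
$\lambda=ux_k$. Then
\[
\lambda(S_s-us)-\frac{s\lambda^2}2=\frac s2\big(D^2-(D-\lambda)^2\big)\ge\frac{sD^2}2\left(1-\frac1{f_k}\right)\ge f_k-1.
\]
So the walk reaches the line $(f_k-1)/\lambda+(u+\lambda/2)s$. By Lemma~\ref{lem:line} this has probability at most
\[
p_k=\exp\big(-(f_k-1)(1+2/x_k)\big)\le1/2.
\]
For $x\in[x_k,x_{k+1}]$, \eqref{eq:lip} gives $f_k\le f(zx)\le f_k+1$. Since $f\ge4$, it follows that $p_k\le e^2e^{-f(zx)(1+1/x)}$. Also
\[
\int_{x_k}^{x_{k+1}}\sqrt{f(zx)}\,\frac{dx}x\ge\sqrt{f_k}\log(1+f_k^{-1/2})\ge\frac34 .
\]
By definition of $f$ we have $\sqrt{f(x)}e^{-f(x)}\le\sqrt2e^{-4}/((1+x)\log^2g(x))$. Combining these facts,
\[
\sum_kp_k\le\frac{4e^2}3\int_1^\infty\sqrt{f(zx)}\,e^{-f(zx)(1+1/x)}\frac{dx}x
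\le\frac1{3\log^2g(z)}\int_1^\infty\frac{e^{-g(z)/x}}{x(1+zx)}\,dx.
\]
Dropping the exponential bounds the last integral by $\log(1+1/z)$. Replacing $1+zx$ by $zx$ bounds it by $1/(zg(z))$. Hence
\[
\sum_kp_k\le\min\set{\frac14\log\left(1+\frac1z\right),\ \frac1{3zg(z)\log^2g(z)}}.
\]
For $z\ge1$, the union bound shows that $\Prob\{uY(u)>z\}$ is at most the second term, which is less than $1/2$.
For $z\le1$, Harris' inequality shows that no line is reached with probability at least
$\prod_k(1-p_k)\ge\exp(-2\sum_kp_k)\ge\sqrt{z/2}$. By independence,
\[
\E\big[u\min_jY_j(u)\big]\le\int_0^1e^{-r\sqrt{z/2}}\,dz+2^{1-r}\int_1^\infty\frac{dz}{zg(z)\log^2g(z)}\le\frac4{r^2}+O(2^{-r}).
\]
This is $O(1/r^2)$, as required. \qed

\section{Proof of Lemma \ref{lem:rel}}\label{app:rel}

Suppose that $s$ violates reliability and that $d_s\in[2^ku,2^{k+1}u)$, where $k\ge0$. Then $s\ge s_k=f(2^{k+1}z)/(2\cdot4^{k+1}u^2)$, so the event
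$E_k=\{\exists s\ge s_k:d_s\ge2^ku\}$ occurs. By Lemma~\ref{lem:line},
\[
\Prob(E_k)\le\exp\big(-f(2^{k+1}z)/16\big)\le\min\set{0.72,\ (2^{k+1}z)^{-1/16}}.
\]
The first claim follows by summing, since $1/(2^{1/16}-1)\le24$. If $z\le1$, then at most $1+\log_2(1/z)$ values of $k$ have $2^kz<1$.
By Harris' inequality, no $E_k$ occurs with probability at least
\[
0.28^{1+\log_2(1/z)}\prod_{q\ge1}(1-2^{-q/16}).
\]
This is at least $c_0z^{1.9}$, because $\log_2(1/0.28)<1.9$. \qed

\section{Proof of Lemma \ref{lem:occ}}\label{app:occ}

If $s(\theta+d_s)^2\le b$, then $W_s=\theta s+2S_s\le b/\theta$. Let $\tau$ be the first $s$ with $W_s>b/\theta$.
By \citet[Theorem~1]{Lor70}, a random walk $W$ with positive drift overshoots any nonnegative level by at most $\E[(W_1)_+^2]/\E[W_1]$ in
expectation. Here this is at most $\theta+4/\theta$, so Wald's identity gives $\E[\tau-1]\le(b+4)/\theta^2$.
A later time $\tau+k$ is counted only if $W_{\tau+k}<W_\tau$, which has probability at most $e^{-k\theta^2/8}$. These probabilities sum to at most
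$8/\theta^2$. \qed

\section{Proof of Theorem \ref{thm:main}(c)}\label{app:avg}

Let $U$ be the bracket in (c). Raising $r$ to the number of optimal arms does not change $U$, so assume that $\Delta_i>0$ for all $i>r$.
Fix a universal $c\in(0,1)$ with $c_0(c/3)^{1.9}\ge16c^2$. Let $v=c\sqrt{r/n}$ and $\epsilon=\max\{v,2\bar\Delta_r\}$.

At least $r/2$ arms have gap at most $2\bar\Delta_r$. An arm $i\le r$ with $\Delta_i>\epsilon$ therefore has $k_i\ge r/2$, and so
$\Delta_i+\ell_i/\Delta_i=O(n\Delta_i/r)$. Hence
\begin{equation}\label{eq:U}
\sum_{i:\Delta_i>\epsilon}(\Delta_i+\ell_i/\Delta_i)=O(U).
\end{equation}
By \eqref{eq:big} it remains to bound the regret from the arms in $\mathcal S=\{i:0<\Delta_i\le12\epsilon\}$, which is at most $12n\epsilon$.
This suffices if $\epsilon=2\bar\Delta_r$, so let $\epsilon=v$ and $\mathcal A=\{j:\Delta_j\le v\}$. If $|\mathcal A|>2r$, then $U\ge r/v\ge nv$ and we are
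again done. Assume from now on that $r/2\le|\mathcal A|\le2r$.

An arm $i\in\mathcal S$ with $i>r$ has $n\Delta_i/r\le144/\Delta_i$. Therefore
\begin{equation}\label{eq:S}
\sum_{i\in\mathcal S}n\Delta_i/r=O(U).
\end{equation}
Since $n\ge r$, this covers the first $K$ rounds. The later rounds are of two kinds.

\emph{Rounds with $m_t\ge\mu_1+v$.} Fix $i\in\mathcal S$. The expected number of $s$ with $\hat\mu_{i,s}>\mu_i+v/2$ is at most $8/v^2$.
At any other play of $i$ in such a round, $D=D_i(m_t)\ge(m_t-\mu_1)/2\ge v/2$. Apply Lemma~\ref{lem:G} with $u=v$ and $\ell=1$.
Since $h(v)\ge r/(4v)$, we have $\Prob(G^c)\le16/r$ and $\bar y(n)=O(1/v)$. On $G$ it follows that $y_t(m_t)=O(D/v^2)$, and then
$T_i=O(1/v^2)$ by \eqref{eq:count}. On $G^c$ there are at most $n$ plays. So the expected number of plays of $i$ in these rounds is $O(n/r)$,
and by \eqref{eq:S} their total cost is $O(U)$.

\emph{Rounds with $m_t<\mu_1+v$.} Let $\hat H=\sum_{j\notin\mathcal A}(2/\Delta_j+\sqrt{\zeta_j})$, which has mean $O(U)$ by \eqref{eq:zeta} and \eqref{eq:U}.
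Plays of arms in $\mathcal S$ during the rounds $t\le\hat H/v$ cost at most $12\hat H$.

For $\hat H/v<t\le n$ put $u=c\sqrt{r/t}\ge v$ and $m=\mu_1+u>m_t$. By \eqref{eq:reject}, $1/D_j(m)\le\sqrt{T_j}$ for every arm.
If $j\notin\mathcal A$ and $T_j>\zeta_j$, then also $D_j(m)\ge\Delta_j/2$. So by Cauchy--Schwarz,
\[
\sum_j\frac1{D_j(m)}\le\sum_{j\in\mathcal A}\sqrt{T_j}+\hat H\le\sqrt{2rt}+tv\le3\sqrt{rt},
\]
which means that $y_t(m)\ge(c/3)/u$. By Lemma~\ref{lem:chase}, each $(u,c/3)$-reliable arm in $\mathcal A$ has $D_j(m)\le6u$. By \eqref{eq:reject} it then has
$T_j\ge1/(4u^2)=t/(4c^2r)$. Hence at most $4c^2r$ arms of $\mathcal A$ are $(u,c/3)$-reliable.

For fixed $t$, the number of such arms is a sum of independent indicators. Its mean is at least $8c^2r$ by Lemma~\ref{lem:rel} and the choice of $c$.
By Chebyshev's inequality it is at most $4c^2r$ with probability $O(1/r)$. So the expected number of rounds with $\hat H/v<t\le n$ and $m_t<\mu_1+v$ is $O(n/r)$.
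By \eqref{eq:S}, plays of arms in $\mathcal S$ during these rounds cost $O(U)$. \qed

\section{Table of Notation}

\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{3cm}p{10cm}}
$f$, $g$ & exploration function and its leading term, below \eqref{eq:index} \\
$D_j(m)$ & empirical gap $m-\hat\mu_j$ at level $m$ \\
$y_t(m)$ & $t/\sum_jD_j(m)^{-1}$ \\
$m_t$ & largest index in round $t$ \\
$k_i$, $\ell_i$, $\kappa_i$, $\psi_i$ & defined above Theorem~\ref{thm:main} \\
$h(u)$ & $\sum_j1/(\Delta_j+u)$ \\
$\zeta_j$ & last sample size at which the estimate of $\mu_j$ errs by more than $\Delta_j/4$ \\
$\sigma_u$ & last round with $m_t<\mu_1-u$ \\
$r_u$ & number of arms with gap at most $u/3$ \\
$N_i$, $Q$ & see \eqref{eq:decomp} \\
$V_i$ & see Section~\ref{sec:warm} \\
$Y(u)$ & see Lemma~\ref{lem:Y}
\end{tabular}

\end{document}
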